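\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\Xs}{\mathcal{X}^\ast}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Stable Block Descent with Memory via\\ Renormalized Norm Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

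\begin{abstract}
Block coordinate geometric median descent (\textsc{BGmD}) samples $k$ of $d$ coordinates in proportion to their squared magnitudes and keeps the rest in memory. The general theory of such schemes gives $\tO(\kappa d/k)$ iterations at condition number $\kappa$. We ask which magnitude-based rules do better when the curvature has small effective rank $R$. Let the inclusion probabilities be proportional to the $q$-th powers of the magnitudes, scaled so that their power mean of order $a$ is $k/d$. We show that the rule does better if and only if $a=1+2/q$. Every other such rule, and the rule of \textsc{BGmD}, diverges on a rank-two convex quadratic with exact gradients at step sizes as small as $\gO(k/(dL))$, where $L$ is the smoothness constant. Top-$k$ and uniform selection also need $\Omega(\kappa d/k)$ iterations. With $a=1+2/q$ and $q=\ln d$, in contrast, $\tO(\kappa(1+\sqrt{Rd}/k)+d/k)$ iterations suffice for convex Polyak-\L{}ojasiewicz objectives. The resulting method has breakdown point $1/2$ and an error floor independent of $k$.
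\end{abstract}

\section{Introduction}
Suppose we minimize a smooth convex function $f:\R^d\to\R$ and may change only about $k$ coordinates per iteration. Block descent with memory starts from $m_0=0$ and iterates
\begin{equation}\label{eq:ef}
p_t=m_t+\gamma\nabla f(x_t),\qquad x_{t+1}=x_t-P_{S_t}p_t,\qquad m_{t+1}=p_t-P_{S_t}p_t .
\end{equation}
Here the block $S_t\subseteq[d]$ is chosen after seeing $p_t$, and $P_S$ sets the coordinates outside $S$ to zero. Throughout, $\xi:=k/d$.

\paragraph{Norm Sampling in \textsc{BGmD}.}
Acharya et al.~\cite{bgmd} use this scheme to make geometric median (\textsc{Gm}) aggregation affordable in high dimensions. They sample columns of the gradient matrix in proportion to their squared norms and compute the \textsc{Gm} on those columns. When all rows equal $\nabla f(x_t)$, their method is \eqref{eq:ef} with coordinates drawn in proportion to $p_{t,j}^2$. The rule is justified by the contraction property $\E\|p-P_Sp\|^2\le(1-\xi)\|p\|^2$. Their theorems assume bounded gradients and take $\gamma=\Theta(1/L)$ for every $k$. Without that assumption, contraction supports only $\gamma=\gO(\xi/L)$, which costs a factor $d/k$ in iterations \cite{sk20}.

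The motivation for norm sampling is that large models have few important directions. This suggests a question that contraction cannot answer: \emph{when the curvature is concentrated in a few directions, which magnitude-based rules avoid the factor $d/k$?}

\paragraph{Overview of Our Algorithm.}
The answer depends on the normalizing constant. Probabilities $\pi_j\propto p_j^2$ scaled so that $\sum_j\pi_j=k$ give no worst-case gain. The same probabilities scaled so that $\sum_j\pi_j^2=k^2/d$ give a polynomial gain, although no coordinate becomes more likely to be selected. Algorithm~\ref{alg:select} defines a family $\Sel_{q,a}$ containing these two rules as $\Sel_{2,1}$ and $\Sel_{2,2}$.

To see why, think of $p$ as a momentum and of the mean update $(\pi_jp_j)_j$ as a velocity. If $a=1+2/q$, the velocity is the gradient of a kinetic energy, and clearing the memory acts as friction. Otherwise the velocity field has a curl, and an oscillation can gain energy in every period. Algorithm~\ref{alg:full} combines the stable rules with robust aggregation.

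\begin{algorithm}[t]
\caption{Renormalized Block \textsc{Gm} Descent}\label{alg:full}
\begin{algorithmic}
\STATE \textbf{Initialize:} $x_0\in\R^d$, $m_0=0$, step size $\gamma$, exponent $q>0$
\FOR{$t=0,1,\dots$}
\STATE Receive $G_t\in\R^{b\times d}$, whose rows are possibly corrupted gradients at $x_t$
\STATE $\hat g_t:=$ coordinate-wise median of the rows;\quad $p_t:=m_t+\gamma\hat g_t$
\STATE Draw $S$ by applying $\Sel_{q,\,1+2/q}$ to $p_t$ (Algorithm~\ref{alg:select})
\STATE $x_{t+1}[S]:=x_t[S]-m_t[S]-\gamma\,\textsc{Gm}(G_t[:,S])$; other coordinates are unchanged
\STATE $m_{t+1}:=p_t-P_Sp_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Block Selection Rule $\Sel_{q,a}$, for $q>0$ and $a\ge1$}\label{alg:select}
\begin{algorithmic}
\STATE \textbf{Input:} $p\in\R^d$, $\xi=k/d$
\IF{$p$ has at most $d\xi^a$ nonzero entries}
\STATE $\theta:=0$ and $\pi_j:=\mathbf 1\{p_j\ne0\}$
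\ELSE
\STATE $\pi_j:=\min\{1,(|p_j|/\theta)^q\}$, with $\theta>0$ chosen so that $\frac1d\sum_j\pi_j^a=\xi^a$
\ENDIF
\STATE \textbf{Return:} $S$, containing each $j$ independently with probability $\pi_j$
\end{algorithmic}
\end{algorithm}

\paragraph{Contributions.}
\begin{itemize}
\item We show that the rule of \textsc{BGmD}, and every $\Sel_{q,a}$ with $a\ne1+2/q$, diverges on a rank-two quadratic at step sizes of order $\xi/L$, without noise or corruption (Theorem~\ref{thm:div}). Top-$k$ can cycle forever at such step sizes (Theorem~\ref{thm:top}).
\item We prove that the rules with $a=1+2/q$ converge linearly at a step size governed by a power mean of the coordinate-wise curvatures. The guarantee holds under any corruption level below $1/2$ (Theorem~\ref{thm:conv}).
\item Together these results determine which members of the family beat $\kappa d/k$ at low effective rank. Those members are polynomially faster in the worst case than uniform, top-$k$ and norm sampling (Corollary~\ref{cor:main} and Table~\ref{tab}).
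\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case iterations of \eqref{eq:ef} at the best constant step size, for effective rank $R=1$, small $k/d$ and $\kappa\ge2d/k$. The first row was proved for strongly quasi-convex functions of any rank.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Selection rule & Iterations & Source\\ \midrule
Any contractive rule & $\tO(\kappa d/k)$ & \cite{sk20}\\
Norm sampling of \cite{bgmd}, top-$k$, uniform & $\Omega(\kappa d/k)$ & This work\\
$\Sel_{q,a}$ with $a\neq1+2/q$ & $\Omega(\kappa d/k)$ & This work\\
$\Sel_{2,2}$ & $\tO(\kappa(1+d^{2/3}/k))$ & This work\\
$\Sel_{q,1+2/q}$ with $q=\ln d$ & $\tO(\kappa(1+\sqrt d/k))$ & This work\\ \bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\paragraph{Robust SGD with Compression.}
The error floor stated in \cite{bgmd} grows as $\xi^{-2}$ in the worst case. Later methods with unbiased compression have floors independent of $\xi$ on non-convex problems \cite{rammal,rosdhb}, but their step sizes still shrink with $\xi$. For example, RoSDHB \cite{rosdhb} shares one block among all workers and requires $\gamma=\gO(\xi/L)$.

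\paragraph{Connection to Coordinate Descent.}
Rates in terms of coordinate-wise curvature are classical for random and greedy methods without memory \cite{nesterov,qu,nutini}. Smoothness matrices have also been used to design unbiased sparsifiers \cite{safaryan}. Our rules never see this matrix. Capped probabilities proportional to magnitudes appear in \cite{wangni}, where the selected entries are rescaled and there is no memory.

\paragraph{Connection to Error Feedback.}
The memory mechanism goes back to \cite{seide} and was analyzed in \cite{scj18,sk20}, from which we take the virtual iterate $x_t-m_t$. The tight analyses \cite{btd25,btd26} concern the worst contractive compressor, so they do not distinguish the rules studied here. The variant EF21 with top-$k$ benefits from sparsity of the workers' data \cite{rare}, which is a different kind of structure.

Several ideas behind our proofs come from elsewhere. Random delays were interpreted as momentum in \cite{mitliagkas}. Descent with a non-quadratic kinetic energy is the subject of \cite{maddison}, and motion under non-gradient forces is studied in \cite{berry}. Our kinetic energy is a squared norm of the variational type in \cite{mcdonald}. Our top-$k$ orbit resembles the roots-of-unity cycles of the heavy-ball method \cite{goujaud}.

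\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean or spectral norm. The notation $\tO$ hides logarithmic factors.

\begin{definition}[\textbf{Standard Rules}]
\emph{Uniform} selection takes a uniformly random $k$-subset. \emph{Top-$k$} takes the $k$ largest $|p_j|$, breaking ties by smallest index. \emph{Successive sampling} with exponent $q>0$ makes $k$ draws without replacement, each proportional to $|p_j|^q$, and stops early if only zeros remain. We read the norm sampling of \textup{\cite{bgmd}} as successive sampling with $q=2$. Its version with independent inclusions is $\Sel_{2,1}$.
\end{definition}

\begin{definition}[\textbf{Gross Corruption}]\label{def:corr}
At iteration $t$ there are $b$ clean rows $g^{(i)}$, each with $\E\|g^{(i)}-\nabla f(x_t)\|^2\le\sigma^2$. An adversary who sees them and the whole past replaces at most $\psi b$ of them, where $\psi<1/2$. The block is then drawn with fresh randomness.
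\end{definition}

\begin{assumption}[\textbf{Convexity and Smoothness}]\label{as:smooth}
The function $f$ is convex and differentiable. For some $M\succeq0$ with $\|M\|\le L$ and $\tr M\le RL$, where $R\ge1$,
\[
f(x+h)\le f(x)+\ip{\nabla f(x)}{h}+\tfrac12h^\top Mh\qquad\text{for all }x,h.
\]
\end{assumption}

\begin{assumption}[\textbf{Polyak-\L{}ojasiewicz Condition}]\label{as:pl}
The set $\Xs$ of minimizers is nonempty, and $\|\nabla f(x)\|^2\ge2\mu F(x)$ for all $x$, where $F:=f-\min f$ and $\mu>0$. We put $\kappa:=L/\mu$.
\end{assumption}

\section{Renormalized Block Geometric Median Descent}
\paragraph{Block Selection Strategy.}
Let $a=1+2/q$. We define the kinetic energy as the largest expected mass that can be captured within a fixed set of inclusion probabilities:
\[
K(p):=\max_{\pi\in\Pi}\sum_j\pi_jp_j^2,\qquad \Pi:=\Big\{\pi\in[0,1]^d:\ \sum_j\pi_j^a\le d\xi^a\Big\}.
\]
The curvature enters through
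\begin{equation}\label{eq:Lambda}
\ell:=\Big(\frac1d\sum_jM_{jj}^{a+1}\Big)^{1/(a+1)}\le L\Big(\frac Rd\Big)^{q/(2q+2)},\qquad \Lambda:=2L+\frac{\ell}{\xi}.
\end{equation}

\begin{lemma}\label{lem:K}
Let $\pi$ be the probabilities of $\Sel_{q,1+2/q}$ at $p$, and let $\nu:=\sum_j\pi_j^2p_j^2$. Then:
\begin{enumerate}
\item[(i)] $K(p)=\sum_j\pi_jp_j^2$ and $\xi\|p\|^2\le K(p)\le2\nu/\xi$;
\item[(ii)] $K(p-P_Sp)\le K(p)-\frac{2}{q+2}\sum_{j\in S}\pi_jp_j^2$ for every set $S$;
\item[(iii)] $\E\,(P_Sp)^\top M(P_Sp)\le\Lambda\nu$ for the random block $S$.
\end{enumerate}
\end{lemma}

Part (i) includes the usual contraction property, and part (ii) is the friction. Top-$k$ also maximizes the captured mass over $\Pi$, with $a=1$. It corresponds to $q=\infty$, where the friction coefficient vanishes.

\paragraph{The Memory Mechanism.}
Algorithm~\ref{alg:full} computes both the scores and the memory from a coordinate-wise median. With exact gradients it reduces to \eqref{eq:ef}.

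\begin{remark}
The memory in \textup{\cite{bgmd}} averages the residuals of all rows, and this is not robust. Start at a minimizer with exact gradients, $b\ge3$ and $k<d$. Replace one row, once, by $(Z,\dots,Z)$. The memory becomes $\gamma Z/b$ outside the block. At the next iteration every row equals this memory, so the \textup{\textsc{Gm}} step has norm at least $\gamma Z/b$, for arbitrary $Z>0$.
\end{remark}

\section{Computational Complexity Analysis}
Coordinate-wise medians take $\gO(bd)$ operations by linear-time selection. Sorting finds $\theta$ in $\gO(d\log d)$ operations. By the power mean inequality, $\E|S|=\sum_j\pi_j\le k$ for every $a\ge1$. An iteration therefore costs $\gO(bd+d\log d)$ plus one \textsc{Gm} call in expected dimension at most $k$. Apart from the sorting, this matches \textsc{BGmD}. We treat the \textsc{Gm} oracle as exact.

\section{Convergence Guarantees and Lower Bounds}

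\begin{theorem}[\textbf{Convergence when $a=1+2/q$}]\label{thm:conv}
Let Assumptions~\ref{as:smooth} and~\ref{as:pl} hold, and put $Q:=q+2$. Run Algorithm~\ref{alg:full} under Definition~\ref{def:corr} with
$0<\gamma\le\min\{1/(4Q\Lambda),\,\xi/\mu\}$. Then, with an absolute implied constant,
\[
\E\dist(x_T,\Xs)^2=\gO\left(\frac{QF(x_0)}{\mu}\,e^{-\gamma\mu T/(14Q)}+\frac{Q^3\sigma^2}{\mu^2(1-2\psi)^2}\right).
\]
If $\sigma=0$, then also $\E F(x_T)\le\frac{2\xi}{\gamma\mu}\,e^{-\gamma\mu T/(14Q)}F(x_0)$.
\end{theorem}

By \eqref{eq:Lambda}, the iteration count is $\tO(\kappa(1+R^{1/3}d^{2/3}/k)+d/k)$ for $q=2$. For $q=\ln d$ we have $\ell\le L\sqrt{eR/d}$, and the count is $\tO(\kappa(1+\sqrt{Rd}/k)+d/k)$. So if $\kappa\ge d/k$, blocks of size $\sqrt{Rd}$ match full gradient descent up to logarithms, whatever the eigenvectors of $M$.

\begin{theorem}[\textbf{Divergence when $a\neq1+2/q$}]\label{thm:div}
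Fix the rule $\Sel_{q,a}$ with $a\ne1+2/q$, or successive sampling with any $q>0$. There are $c,C>0$, depending only on the rule, with the following property. For all $k\le cd$ and $L>0$ there are a rank-two matrix $H\succeq0$ and a point $x_0$ such that:
\begin{enumerate}
\item[(i)] $H_{jj}\le L/d$ for all $j$, and both nonzero eigenvalues of $H$ lie in $[cL,L]$;
\item[(ii)] $f(x):=\frac12x^\top Hx$ is positive at $x_0$, and for every $\gamma\in[C\xi/L,\,2/L]$ there is $t_\ast$ such that \eqref{eq:ef} satisfies
\[
\Pr\big[f(x_{Nt_\ast})\ge c\,16^Nf(x_0)\big]\ge\Big(1-\tfrac12\sqrt{C\xi/(\gamma L)}\Big)^N\qquad\text{for all }N\ge1.
\]
\end{enumerate}
In particular $\E f(x_{Nt_\ast})\ge c\,8^Nf(x_0)$.
\end{theorem}

\begin{theorem}[\textbf{Cycling of Top-$k$}]\label{thm:top}
Let $\gamma\in[160\xi/L,\,2/L]$. There is a function satisfying Assumptions~\ref{as:smooth} and~\ref{as:pl}, with all $M_{jj}\le L/d$ and $\mu=\xi L/2$, and a starting point from which \eqref{eq:ef} with top-$k$ enters a periodic orbit. On this orbit $F$ is a positive constant.
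\end{theorem}

Let $\mathcal F$ be the class of functions satisfying both assumptions with given $L,\mu$ and $R=1$. Let $T^\ast$ be the least $T$ for which a single step size guarantees, for all $f\in\mathcal F$ and all $x_0$, that \eqref{eq:ef} satisfies $\E F(x_T)\le F(x_0)/5$ and $\E F(x_t)\to0$.

\begin{corollary}[\textbf{Dichotomy}]\label{cor:main}
Let $\kappa\ge2d/k$, and let $k/d$ be at most a small constant depending on the rule. With implied constants depending only on the rule:
\begin{enumerate}
\item[(i)] $T^\ast=\gO\big(\kappa(1+d^{(q+2)/(2q+2)}/k)\log\kappa\big)$ for $\Sel_{q,1+2/q}$;
\item[(ii)] $T^\ast=\Omega(\kappa d/k)$ for every other $\Sel_{q,a}$, and for successive sampling, top-$k$ and uniform selection.
\end{enumerate}
\end{corollary}

\subsection{Proof Outline}
For Theorem~\ref{thm:conv}, fix an iteration, drop the index $t$, and mark the next iterate by $+$. Let $g=\nabla f(x)$ and $e=\hat g-g$. Let $e'$ equal $\textsc{Gm}(G[:,S])-\hat g[S]$ on $S$ and zero elsewhere. Then
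\[
x^+=x-P_Sp-\gamma e',\qquad m^+=p-P_Sp .
\]
Write $\E_S$ for expectation over the block alone, and put $\Delta:=\|e\|^2+\E_S\|e'\|^2$. We track
\[
\mathcal E:=2\gamma F(x)+K(m),\qquad W:=\dist(x-m,\Xs)^2-\|m\|^2 .
\]

\begin{lemma}[\textbf{Bounding the Energy}]\label{lem:E}
In the setting of Theorem~\ref{thm:conv}, $\ \E_S\mathcal E^+\le\mathcal E-\nu/Q+\frac52Q\gamma^2\Delta$.
\end{lemma}

\begin{lemma}[\textbf{Bounding the Distance}]\label{lem:W}
In the same setting, $\ \E_SW^+\le W-\gamma F(x)+\frac12K(m)+2K(p)+65\gamma\Delta/\mu$.
\end{lemma}

The first lemma pays for the term $K(p)$ in the second, and a weighted sum contracts.

For Theorem~\ref{thm:div} we identify the plane with $\Cx$. On a suitable rank-two quadratic, the accumulated gradient $w$ approximately follows a perturbed harmonic oscillator. We show that this oscillator has growing solutions, and that the growth survives small errors. Its state is $X=(w,w')\in\Cx^2$.

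\begin{lemma}[\textbf{A Growing Oscillation}]\label{lem:ode}
For small $\varepsilon>0$, let $\Psi_\varepsilon:\Cx\to\Cx$ be Lipschitz and positively homogeneous of degree one, with
\begin{equation}\label{eq:Psi}
\Psi_\varepsilon(w)=-w+\varepsilon\big(w^2/\bar w+\tfrac23\bar w\big)+\gO(\varepsilon^2|w|).
\end{equation}
For every sufficiently small $\varepsilon$ there are $\tau,\delta>0$ and a cone $\mathcal N$, on which $|w'|\ge|X|/8$, with the following properties. The set $\mathcal A:=\{(0,e^{i\pi/4})\}\cup\{X\in\mathcal N:|X|=1\}$ is compact. If $X(\cdot)$ solves $w''=\Psi_\varepsilon(w)$ with $X(0)\in\mathcal A$, then every state within $2\delta$ of $X(\tau)$ lies in $\mathcal N$ and has norm at least $4$.
\end{lemma}

\begin{lemma}[\textbf{Tracking}]\label{lem:track}
Let $\Psi$ be Lipschitz with $\Psi(0)=0$, let $\mathcal A\subset\Cx^2$ be compact, and let $\tau,\delta,C_1>0$. There is $\vartheta\in(0,1)$ with the following property. Let $0<h\le\vartheta$ and $T\le\tau/h$, and let $X(\cdot)$ solve $w''=\Psi(w)$ from $X_0\in\mathcal A$. Suppose that $X_t=(w_t,w_t')$ satisfies, for all $t<T$,
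\begin{gather*}
w_{t+1}=w_t+hw_t',\qquad w'_{t+1}=w_t'+h(b_t+n_t),\qquad |X_t-X(th)|\le\delta,\\
|b_t|\le C_1,\qquad \Big|h\sum_{s\le t}n_s\Big|\le\vartheta,\qquad |b_t-\Psi(w_{t+1})|\le\vartheta\ \text{ whenever }|w_{t+1}|\ge\vartheta.
\end{gather*}
Then $|X_T-X(Th)|\le\delta$.
\end{lemma}

When $\gamma\gg\xi/L$, only a small fraction of the memory is cleared while the amplitude quadruples. The two lemmas can therefore be applied repeatedly. Theorem~\ref{thm:top} uses an explicit rotating orbit, together with auxiliary coordinates that load the required memory. All proofs are in the appendix.

\section{Conclusion}
Rules with the same worst-case contraction factor, and even the same scores, can have polynomially different complexity once memory is present. Among the rules $\Sel_{q,a}$, those that benefit from low effective rank are exactly those with $a=1+2/q$. For the scores of \textsc{BGmD}, this means fixing the $\ell_2$ norm of the inclusion probabilities.

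\section{Limitation}
Theorem~\ref{thm:conv} uses convexity. The constants in Theorem~\ref{thm:div} are not explicit, so it does not predict divergence at the ratio $k/d=0.1$ used in \cite{bgmd}. Its quadratic also falls outside their bounded-gradient assumption. The lower bounds concern constant step sizes. We do not know whether the term $\sqrt{Rd}/k$ is optimal among rules that do not see $M$, and we ran no experiments.

\clearpage
\appendix
\begin{center}\textbf{\Large Missing Proofs}\end{center}

\section{Useful Facts}
\begin{fact}[\cite{karimi}]\label{fact:qg}
Under Assumptions~\ref{as:smooth} and~\ref{as:pl}, $F(x)\ge\frac\mu2\dist(x,\Xs)^2$.
\end{fact}

\begin{fact}\label{fact:gm}
Under Definition~\ref{def:corr}, $\E\Delta\le20\sigma^2/(1-2\psi)^2$.
\end{fact}
\begin{proof}
This is the classical argument of \cite{lopuhaa}. Let $z$ be a \textsc{Gm} of the received rows restricted to a set $I$ of coordinates. Its sum of distances to the rows is at most that of $g[I]$. Applying the triangle inequality to each row gives
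\[
(1-2\psi)b\,\|z-g[I]\|\le2\sum_{i=1}^b\|g^{(i)}[I]-g[I]\| .
\]
Hence $\|z-g[I]\|^2\le V_I:=\frac{4}{(1-2\psi)^2b}\sum_i\|g^{(i)}[I]-g[I]\|^2$. Summing over singletons gives $\|e\|^2\le V_{[d]}$. Taking $I=S$ gives $\|e'\|^2\le4V_{[d]}$. Finally $\E V_{[d]}\le4\sigma^2/(1-2\psi)^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:K}}
Since $a-1=2/q$, the number $\pi_j$ maximizes $y\mapsto yp_j^2-\theta^2y^a/a$ on $[0,1]$. Also $\theta^2\pi_j^{a-1}\le p_j^2$, with equality when $\pi_j<1$, and $\theta^2\sum_j\pi_j^a=\theta^2d\xi^a$. So for every $\pi'\in\Pi$ and every $S$,
\begin{align*}
\sum_{j\notin S}\pi_j'p_j^2
&\le\sum_{j\notin S}\Big(\pi'_jp_j^2-\frac{\theta^2(\pi_j')^a}{a}\Big)+\frac{\theta^2d\xi^a}{a}
\le\sum_{j\notin S}\Big(\pi_jp_j^2-\frac{\theta^2\pi_j^a}{a}\Big)+\frac{\theta^2}{a}\sum_j\pi_j^a\\
&\le\sum_j\pi_jp_j^2-\Big(1-\frac1a\Big)\sum_{j\in S}\pi_jp_j^2 .
\end{align*}
As $\pi\in\Pi$, the case $S=\emptyset$ gives $K(p)=\sum_j\pi_jp_j^2$. As $1-1/a=2/(q+2)$, the general case gives (ii). The bound $K(p)\ge\xi\|p\|^2$ holds because $(\xi,\dots,\xi)\in\Pi$.

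We next claim that
\begin{equation}\label{eq:holder}
\sum_jM_{jj}\pi_jp_j^2\le\big(\max_jM_{jj}+\ell/\xi\big)\nu .
\end{equation}
The terms with $\pi_j=1$ contribute at most $\nu\max_jM_{jj}$. If $\theta=0$, the other terms vanish. Otherwise put $\bar\pi:=(\frac1d\sum_j\pi_j^{a+1})^{1/(a+1)}$, which is at least $\xi$ by the power mean inequality. By H\"older's inequality the other terms contribute at most
\[
\theta^2\sum_jM_{jj}\pi_j^a\le\theta^2d\,\ell\,\bar\pi^a\le\frac\ell\xi\,\theta^2\sum_j\pi_j^{a+1}\le\frac\ell\xi\,\nu .
\]
This proves \eqref{eq:holder}. Applied to the identity matrix, it gives $K(p)\le(1+1/\xi)\nu$ and completes (i).

For (iii), let $v:=(\pi_jp_j)_j$, so that $\|v\|^2=\nu$. By independence the expectation equals $v^\top Mv+\sum_jM_{jj}\pi_j(1-\pi_j)p_j^2$. By \eqref{eq:holder} this is at most $\Lambda\nu$. \qed

\section{Proof of Lemma~\ref{lem:E}}
Smoothness and Lemma~\ref{lem:K}(iii) give
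\[
2\gamma\,\E_SF(x^+)\le2\gamma F(x)-2\gamma\ip gv-2\gamma^2\E_S\ip g{e'}+2\gamma\Lambda\nu+2\gamma^3L\,\E_S\|e'\|^2 .
\]
We have $2\gamma\hat g_jp_j=p_j^2-m_j^2+\gamma^2\hat g_j^2$. Moreover $\sum_j\pi_jm_j^2\le K(m)$, because $\pi\in\Pi$. With Young's inequality for $2\gamma\ip ev$, this yields
\[
-2\gamma\ip gv\le-K(p)+K(m)-\gamma^2\sum_j\pi_j\hat g_j^2+\frac{\nu}{2Q}+2Q\gamma^2\|e\|^2 .
\]
Since $e'$ is supported on $S$,
\[
-2\ip g{e'}=-2\ip{P_S\hat g}{e'}+2\ip e{e'}\le\|P_S\hat g\|^2+\|e\|^2+2\|e'\|^2,
\]
and $\E_S\|P_S\hat g\|^2=\sum_j\pi_j\hat g_j^2$. Lemma~\ref{lem:K}(ii) gives $\E_SK(m^+)\le K(p)-2\nu/Q$. Adding these bounds and using $2\gamma\Lambda\le1/(2Q)$, we get
\[
\E_S\mathcal E^+\le\mathcal E-\nu/Q+\gamma^2\big[(2Q+1)\|e\|^2+3\,\E_S\|e'\|^2\big].
\]
Both coefficients in the bracket are at most $5Q/2$. \qed

\section{Proof of Lemma~\ref{lem:W}}
Let $x^\ast$ be the projection of $x-m$ onto $\Xs$, and let $r:=x-x^\ast$. Then $W=\|r\|^2-2\ip rm$. Also $x^+-m^+=x-p-\gamma e'$ and $\|m^+\|^2=\|p\|^2-\|P_Sp\|^2$. Therefore
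\begin{align*}
W^+&\le\|r-p-\gamma e'\|^2-\|p\|^2+\|P_Sp\|^2\\
&=W-2\gamma\ip gr-2\gamma\ip er-2\gamma\ip{e'}{r}+2\gamma\ip{e'}{p}+\gamma^2\|e'\|^2+\|P_Sp\|^2 .
\end{align*}
Convexity gives $\ip gr\ge F(x)$, and Lemma~\ref{lem:K}(i) gives $\E_S\|P_Sp\|^2=K(p)$. Put $\eta:=\gamma\mu/32\le\xi/32$. By Young's inequality, the four terms containing $e$ or $e'$ have total expectation at most
\[
2\eta\|r\|^2+\eta\|p\|^2+\gamma^2(1+2/\eta)\Delta .
\]
Since $\|r\|\le\dist(x,\Xs)+2\|m\|$, Fact~\ref{fact:qg} gives $\|r\|^2\le4F(x)/\mu+8\|m\|^2$. By Lemma~\ref{lem:K}(i), $2\eta\|r\|^2\le\gamma F(x)/4+K(m)/2$ and $\eta\|p\|^2\le K(p)$. Finally $\gamma^2(1+2/\eta)\le65\gamma/\mu$. \qed

\section{Proof of Theorem~\ref{thm:conv}}
Let $\Phi:=W+(6Q/\xi)\,\mathcal E+K(m)$. Lemma~\ref{lem:K} gives $K(m^+)\le K(p)$ and $6\nu/\xi\ge3K(p)$. Combining these with Lemmas~\ref{lem:E} and~\ref{lem:W} and with $\gamma/\xi\le1/\mu$, we obtain
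\begin{equation}\label{eq:Phi}
\E_S\Phi^+\le\Phi-\big(\gamma F(x)+\tfrac12K(m)\big)+32Q^2\gamma\Delta/\mu .
\end{equation}
Fact~\ref{fact:qg} gives $W\le4F(x)/\mu+\|m\|^2$. Hence
\[
\Phi\le(12Q+4)\Big(\frac{F(x)}\mu+\frac{K(m)}{2\xi}\Big)\le\frac{14Q}{\gamma\mu}\big(\gamma F(x)+\tfrac12K(m)\big).
\]
Substitute this in \eqref{eq:Phi}, iterate, and use Fact~\ref{fact:gm}:
\[
\E\Phi_T\le\frac{14QF(x_0)}{\mu}\,e^{-\gamma\mu T/(14Q)}+\gO\Big(\frac{Q^3\sigma^2}{\mu^2(1-2\psi)^2}\Big).
\]
Since $K(m)\ge\xi\|m\|^2$, we also have
\[
\Phi\ge\dist(x-m,\Xs)^2+\|m\|^2+\frac{12Q\gamma}{\xi}F(x)\ge\frac12\dist(x,\Xs)^2+\frac{12Q\gamma}\xi F(x).
\]
Both statements follow. \qed

\section{Proof of Lemma~\ref{lem:ode}}
We use the classical method of averaging.

\paragraph{The period map.}
Put $A_\pm:=\frac12(w\mp iw')e^{\mp it}$. Then
\[
w=A_+e^{it}+A_-e^{-it},\qquad A_\pm'=\mp\tfrac i2(w''+w)e^{\mp it},\qquad |X|^2=2|A_+|^2+2|A_-|^2 .
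\]
At multiples of $2\pi$, the pair $A=(A_+,A_-)$ is a fixed linear change of coordinates of $X$. The function $\phi(w):=w^2/\bar w+\frac23\bar w$, with $\phi(0):=0$, is globally Lipschitz. So the time-$2\pi$ map is
\begin{equation}\label{eq:map}
A\mapsto A+\pi\varepsilon\,\Gamma(A)+\gO(\varepsilon^2|A|),\qquad
\Gamma_\pm(A):=\mp\frac{i}{2\pi}\int_0^{2\pi}\phi(A_+e^{it}+A_-e^{-it})\,e^{\mp it}\,dt,
\end{equation}
and $\Gamma$ is Lipschitz.

Let $\zeta:=A_-/\overline{A_+}$. For $|\zeta|<1$,
\[
\frac{w^2}{\bar w}=\frac{A_+^2e^{3it}+2A_+A_-e^{it}+A_-^2e^{-it}}{\overline{A_+}}\sum_{n\ge0}\Big(-\frac{\overline{A_-}}{\overline{A_+}}\Big)^ne^{2int}.
\]
Reading off the coefficients of $e^{\pm it}$ gives
\[
\Gamma_+=-iA_+\big(2\zeta-|\zeta|^2\zeta+\tfrac23\bar\zeta\big),\qquad \Gamma_-=i\,\overline{A_+}\big(\zeta^2+\tfrac23\big).
\]
By continuity these formulas also hold for $|\zeta|=1$.

\paragraph{The averaged flow.}
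For $|\zeta|\le1$, the flow $\dot A=\Gamma(A)$ thus satisfies
\[
\dot\zeta=i\big(\tfrac13\zeta^2+\tfrac23-2|\zeta|^2+|\zeta|^4\big),\qquad \frac{d}{ds}\log|A_+|=\big(\tfrac43-|\zeta|^2\big)\operatorname{Im}\zeta .
\]
The imaginary axis $\zeta=iy$ is invariant, and on it $\dot y=(y^2-\frac13)(y^2-2)$. The state $(0,e^{i\pi/4})$ has $\zeta=i$, so along its trajectory $\zeta\to\zeta_\ast:=i/\sqrt3$.

At $\zeta_\ast$ the Jacobian in real coordinates is $-\frac1{\sqrt3}\operatorname{diag}(\frac23,\frac{10}3)$, and the growth rate of $|A_+|$ is $1/\sqrt3$. Choose $r_0>0$ so that on the disc $|\zeta-\zeta_\ast|\le r_0$ we have $|\zeta|\le3/4$, growth rate at least $1/2$, and $\ip{\zeta-\zeta_\ast}{\dot\zeta}\le-\frac14|\zeta-\zeta_\ast|^2$. Let
\[
\mathcal N:=\{A_+\ne0,\ |\zeta-\zeta_\ast|\le r_0\}.
\]
On $\mathcal N$ we have $|A_+|\ge|X|/2$ and $|w'|\ge|A_+|-|A_-|\ge|X|/8$. In particular $\mathcal A$ is compact.

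\paragraph{Conclusion.}
For small $\varepsilon$, the map \eqref{eq:map} sends $\mathcal N$ into $\{|\zeta-\zeta_\ast|\le(1-\varepsilon/2)r_0\}$ and multiplies $|A_+|$ there by at least $1+\varepsilon$. It is also an Euler scheme for $\Gamma$ with step $\pi\varepsilon$ and local error $\gO(\varepsilon^2)$. Such schemes converge on bounded time intervals, so for small $\varepsilon$ the iterates of $(0,e^{i\pi/4})$ enter $\mathcal N$.

Fix such an $\varepsilon$, and let $\tau$ be a large multiple of $2\pi$. The time-$\tau$ image of $\mathcal A$ is then a compact subset of the open set $\{|X|>4,\ |\zeta-\zeta_\ast|<r_0\}$. This gives $\delta$. \qed

\section{Proof of Lemma~\ref{lem:track}}
Suppose there is a sequence of counterexamples with $\vartheta\to0$. Interpolate $w_t$ and $w_t'-h\sum_{s<t}n_s$ linearly at the times $th$, and extend them as constants beyond $Th$. These functions are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to functions $w$ and $w'$, and $Th\to\tau'\le\tau$.

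On $[0,\tau']$ the function $w'$ is Lipschitz and is the derivative of $w$. On every interval where $w\ne0$, the condition on $b_t$ gives $w''=\Psi(w)$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this twice gives $w''=0=\Psi(w)$ almost everywhere on $\{w=0\}$. The limit is therefore the unique solution with the limiting initial state. By continuous dependence on initial conditions, $|X_T-X(Th)|\to0$ along the subsequence, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:div}}
For successive sampling set $a:=1$. In all cases $r:=aq$ differs from $q+2$. Constants below depend only on $(q,a)$, and $\ip uw=\operatorname{Re}(u\bar w)$.

\paragraph{Step 1: the mean velocity.}
Let $u=e^{i\varphi}$, where $\varphi$ has density $(1+2\varrho\cos2\varphi)/(2\pi)$ and $|\varrho|$ is small. Define $v(0):=0$ and
\[
v(w):=\frac{\E\big[u\,|\ip uw|^q\ip uw\big]}{\big(\E|\ip uw|^r\big)^{q/r}} .
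\]
Let $I_s$ be the average of $|\cos|^s$, so that $I_{s+2}=\frac{s+1}{s+2}I_s$. The average of $|\cos\chi|^r\cos2\chi$ is then $\frac r{r+2}I_r$. That of $|\cos\chi|^q\cos\chi\cos3\chi$ is $\frac q{q+4}I_{q+2}$. For $w=|w|e^{i\omega}$ and $c_\ast:=I_{q+2}/I_r^{q/r}$, substituting $\chi=\varphi-\omega$ gives
\[
v(w)=c_\ast w\,\frac{1+\varrho\frac q{q+4}e^{2i\omega}+\varrho e^{-2i\omega}}{\big(1+2\varrho\frac r{r+2}\cos2\omega\big)^{q/r}}
=c_\ast\Big(w+\varrho\alpha\frac{w^2}{\bar w}+\varrho\beta\bar w\Big)+\gO(\varrho^2|w|),
\]
where
\[
\alpha=\frac q{q+4}-\frac q{r+2},\qquad \beta=1-\frac q{r+2}.
\]
The hypothesis $r\ne q+2$ says exactly that $\alpha\ne0$. Put
\[
\varrho:=-\varepsilon/\alpha,\qquad Bz:=c_\ast^{-1}\big(z-(\varrho\beta+\tfrac23\varepsilon)\bar z\big).
\]
For small $\varepsilon$, $B$ is a positive definite diagonal map of the real plane. The function $\Psi:=-Bv$ is positively homogeneous and smooth away from $0$, hence Lipschitz, and it satisfies \eqref{eq:Psi}. Fix $\varepsilon,\tau,\delta,\mathcal N,\mathcal A$ from Lemma~\ref{lem:ode}.

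\paragraph{Step 2: the quadratic.}
Let $u_1,\dots,u_d$ be unit vectors whose angles are the $j/d$ quantiles of $\varphi$. Put
\[
z(x):=\sum_jx_ju_j,\qquad f(x):=\frac{\lambda}{2d}\ip{z(x)}{Bz(x)},\qquad\lambda:=L/\|B\| .
\]
The diagonal Hessian entries are $\frac\lambda d\ip{u_j}{Bu_j}\le L/d$. The nonzero eigenvalues are those of $\lambda B\cdot\frac1d\sum_ju_ju_j^\top$, and they are at least $cL$ for large $d$. Since $d\ge1/\xi$, taking $c$ small ensures that $d$ is large. This proves (i). Choose $x_0$ with $Bz(x_0)=e^{i\pi/4}$.

Define
\[
h:=\sqrt{\gamma\lambda\xi},\qquad w_t':=\frac{\gamma\lambda}{hd}Bz(x_t),\qquad w_t:=h\sum_{s<t}w_s',\qquad o_t:=x_0-x_t .
\]
Then $\gamma\nabla_jf(x_t)=h\ip{u_j}{w_t'}$. With $Y_t:=\frac1k\sum_{j\in S_t}u_jp_{t,j}$, recursion \eqref{eq:ef} gives exactly
\begin{equation}\label{eq:disc}
w_{t+1}=w_t+hw_t',\qquad p_{t,j}=\ip{u_j}{w_{t+1}}-o_{t,j},\qquad w_{t+1}'=w_t'-hBY_t .
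\end{equation}
For $j\in S_t$ the offset becomes $o_{t+1,j}=\ip{u_j}{w_{t+1}}$. The other offsets do not change.

\paragraph{Step 3: the drift.}
Choose $C_0$ so that $|w|+|w'|\le C_0$ for every state within $\delta$ of a solution on $[0,\tau]$ started in $\mathcal A$. Take $\vartheta$ from Lemma~\ref{lem:track} with $C_1=2C_0\|B\|$. Let $\E_t$ denote expectation given the past. Suppose that
\begin{equation}\label{eq:cond}
|w_{t+1}|\le C_0,\qquad\max_j|o_{t,j}|\le C_0,\qquad\frac1d\sum_j|o_{t,j}|\le2\eta .
\end{equation}
Then $|p_{t,j}|\le2C_0$. Under either sampling scheme, $|\E_tY_t|\le2C_0$ and $\E_t|Y_t-\E_tY_t|^2\le4C_0^2$. We claim that, if $\eta$ and $\xi$ are small enough, then
\begin{equation}\label{eq:drift}
|B\,\E_tY_t-Bv(w_{t+1})|\le\vartheta\qquad\text{whenever }|w_{t+1}|\ge\vartheta .
\end{equation}

Consider the averages $\frac1d\sum_ju_j|p_{t,j}|^qp_{t,j}$ and $\frac1d\sum_j|p_{t,j}|^r$. By uniform continuity and \eqref{eq:cond}, they approach the two expectations defining $v(w_{t+1})$, uniformly as $\eta\to0$ and $d\to\infty$. The second is bounded away from zero when $|w_{t+1}|\ge\vartheta$.

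For $\Sel_{q,a}$ and small $\xi$, no probability is therefore capped, and $\pi_j=\xi|p_{t,j}|^q/(\frac1d\sum_l|p_{t,l}|^r)^{q/r}$. This gives \eqref{eq:drift}. For successive sampling, the conditional mean of $u_jp_{t,j}$ at each draw is the ratio of the two averages with fewer than $k$ terms deleted. The deletion changes each average by $\gO(\xi)$, which again gives \eqref{eq:drift}. Fix such an $\eta$.

\paragraph{Step 4: repeated growth.}
Let $X_t=(w_t,w_t')$ and $t_\ast:=\lfloor\tau/h\rfloor$. Since $\gamma\le2/L$, we have $h=\gO(\sqrt\xi)$, which is as small as needed. Call a time $t$ \emph{good} if
\[
X_t/|X_t|\in\mathcal A,\qquad\max_j|o_{t,j}|\le C_0|X_t|,\qquad\frac1d\sum_j|o_{t,j}|\le\eta|X_t| .
\]
Time $0$ is good. We show that if $t$ is good, then with conditional probability $1-\gO(h+\xi/h)$ the time $t+t_\ast$ is good, $X_{t+t_\ast}\in\mathcal N$, and $|X_{t+t_\ast}|\ge4|X_t|$.

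The selection rules are invariant under scaling. So we may rename the good time $0$ and assume $|X_0|=1$. Let $X(\cdot)$ solve $w''=\Psi(w)$ from $X_0$. Let $T$ be the first time $t$ at which
\[
t=t_\ast,\qquad\text{or}\qquad|X_t-X(th)|>\delta,\qquad\text{or}\qquad\sum_{s<t}|S_s|>\eta d/C_0 .
\]
Condition \eqref{eq:cond} holds for $t<T$, because every new offset has size at most $C_0$. Put $b_t:=-B\,\E_tY_t$ and $n_t:=-B(Y_t-\E_tY_t)$. Doob's maximal inequality and Markov's inequality give
\[
\Pr\Big[\max_{t<T}\Big|h\sum_{s\le t}n_s\Big|>\vartheta\Big]\le\frac{C_1^2\tau h}{\vartheta^2},\qquad
\Pr\Big[\sum_{s<t_\ast}|S_s|>\frac{\eta d}{C_0}\Big]\le\frac{C_0\tau\xi}{\eta h}.
\]
Outside these events, \eqref{eq:disc}, \eqref{eq:drift} and Lemma~\ref{lem:track} give $|X_T-X(Th)|\le\delta$. Hence $T=t_\ast$, and for small $h$ the state $X_{t_\ast}$ is within $2\delta$ of $X(\tau)$. By Lemma~\ref{lem:ode} it lies in $\mathcal N$ and has norm at least $4$. The offsets at time $t_\ast$ still obey the bounds in \eqref{eq:cond}, so $t_\ast$ is good.

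As $\gamma L\le2$, the failure probability is at most $\frac12\sqrt{C\xi/(\gamma L)}$ for a large constant $C$. After $N$ successes, $|w'_{Nt_\ast}|\ge4^N|w_0'|/8$. Since $f(x_t)$ is a fixed positive multiple of $\ip{w_t'}{B^{-1}w_t'}$, statement (ii) follows. \qed

\section{Proof of Theorem~\ref{thm:top}}
The interval for $\gamma$ is nonempty only if $\xi\le1/80$. Let $n:=\lfloor1/(2\xi)\rfloor$, $s:=\sin\frac\pi{2n}$ and $c_0:=2s^2/\gamma$. Put $u_j:=e^{i\pi j/n}$ for $j\in\mathbb Z$. We first treat top-$1$ in dimension $2n$.

\paragraph{The orbit.}
Let $z(x):=\sum_{j=0}^{n-1}x_ju_j$ and $f_0(x):=\frac{c_0}2|z(x)|^2$. Extend vectors to all integer indices by $x_{j+n}=-x_j$, so that $x_ju_j$ is $n$-periodic in $j$. We claim that top-$1$ on $f_0$ preserves the description
\begin{equation}\label{eq:orbit}
x_{t,j}=-1,\qquad m_{t,j}=-1-\ip{u_j}{u_{t-1}}\qquad(t\le j<t+n).
\end{equation}
Summing a geometric series gives $z(x_t)=2u_t/(e^{i\pi/n}-1)$, and hence $\gamma c_0z(x_t)=u_{t-1}-u_t$. So $p_{t,j}=-1-\ip{u_j}{u_t}$ for $t\le j<t+n$. The unique entry of largest magnitude is $p_{t,t}=-2$. Selecting it gives $x_{t+1,t+n}=-1$ and $m_{t+1,t+n}=0$, which establishes \eqref{eq:orbit} at time $t+1$. The orbit has period $2n$, and $f_0=c_0/(2s^2)$ on it.

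\paragraph{Loading the memory.}
Let $m^\star$ be the memory in \eqref{eq:orbit} at $t=0$. To reach it from zero memory, add variables $y\in\R^n$ and put
\[
f(x,y):=f_0(x)+c_0\,\rho_+^2,\qquad\rho:=\sum_jy_j+\ip{\beta}{x},
\]
where $\rho_+=\max\{\rho,0\}$ and $\beta\in\R^n$ is chosen below.

First run top-$1$ on $y$ alone, with $x$ frozen, zero memory and $\rho_0=1$. For $t<n$ the largest entry belongs to a coordinate not yet selected, so $\rho_{t+1}-\rho_t=-4s^2\sum_{l\le t}(\rho_l)_+$. It follows that
\[
\rho_t=\cos\frac{\pi(t+1/2)}n\Big/\cos\frac\pi{2n}
\]
up to and including the first time $t_1=\lceil(n-1)/2\rceil<n$ at which $\rho_t\le0$. From then on the gradient in $y$ is zero. The positive memory entries, of which there is at least one, are cleared one by one. At some time $T_0$ the memory of $y$ is zero and $\rho_{T_0}<0$. Every entry selected before $T_0$ is positive. Put $D:=4s^2\sum_{t<T_0}(\rho_t)_+>0$.

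Now start the full system at $x_0=(-1,\dots,-1)$, with
\[
\beta:=\frac{m^\star-\gamma T_0\nabla f_0(x_0)}{ZD}
\]
and with $y_0$ chosen so that $\rho_0=Z$. As long as $x$ is not selected, the process in $y$ is the one above scaled by $Z$. Up to time $T_0$, the $x$-entries of $p_t$ are bounded independently of $Z$. So for large $Z$, the first $T_0$ selections are all in $y$.

At time $T_0$ the memory of $x$ is $\gamma T_0\nabla f_0(x_0)+ZD\beta=m^\star$. The memory of $y$ is zero, and $\rho$ is negative of order $Z$. Since $\beta=\gO(1/Z)$, the value of $\rho$ stays negative along \eqref{eq:orbit}. The method follows that orbit forever.

\paragraph{Parameters.}
The function $f$ is convex with minimum $0$. Let $U$ be the $3\times2n$ matrix with rows $\sqrt{c_0}(\operatorname{Re}u,0)$, $\sqrt{c_0}(\operatorname{Im}u,0)$ and $\sqrt{2c_0}(\beta,\mathbf 1)$. Then $U^\top U$ is a smoothness matrix for $f$, with diagonal at most $2c_0$ for large $Z$.

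Let $\omega\in\R^3$ be $U(x,y)$ with its last entry replaced by its positive part. Then $f=\frac12\|\omega\|^2$ and $\nabla f=U^\top\omega$. As $Z\to\infty$, $UU^\top\to\operatorname{diag}(\lambda,\lambda,4\lambda)$, where $\lambda:=c_0n/2$. So Assumption~\ref{as:pl} holds with constant $\lambda/2$ for large $Z$.

Finally, replace each variable by a contiguous group of $k$ coordinates. Use the objective $k\,f(\text{group means})$, which ignores the other $d-2nk$ coordinates. From a start that is constant on groups, top-$k$ reproduces the top-$1$ dynamics. The PL constant is unchanged, and the diagonal is at most $2c_0/k=4\lambda/(nk)$.

We have $1/n\le s\le\pi/(2n)$ and $1/(4\xi)\le n\le1/(2\xi)$, so $2\xi/\gamma\le\lambda\le10\xi/\gamma$. Thus $\xi L\le\lambda\le L/16$. The PL constant is at least $\xi L/2$, and $M_{jj}\le16\lambda/d\le L/d$. In particular $\|M\|\le\tr M\le L$. \qed

\section{Proof of Corollary~\ref{cor:main}}
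For (i), apply the last statement of Theorem~\ref{thm:conv} with $\gamma=1/(4Q\Lambda)$. This step size is at most $\xi/\mu$ because $\mu\le\xi L/2$. Now use \eqref{eq:Lambda} and $\xi/(\gamma\mu)\le12Q\kappa$.

For (ii), we first show that convergence on $\mathcal F$ forces $\gamma<C\xi/L$, for a constant $C$ depending on the rule. On $f=\frac L2x_1^2$, a selection of coordinate $1$ after a wait of $l\ge1$ steps multiplies $x_1$ by $1-\gamma Ll$. If $\gamma\ge2/L$, then $f$ never decreases, whatever the rule. The range $[C\xi/L,2/L]$ is excluded by Theorems~\ref{thm:div} and~\ref{thm:top} for all listed rules except uniform selection. Their functions belong to $\mathcal F$ when $\xi$ is small.

For uniform selection, take $f=\frac L2x_1^2$ and $\gamma>2\xi/L$. The wait is geometric with mean $1/\xi$. By Jensen's inequality, the numbers $\omega_l:=\xi(1-\xi)^{l-1}(1-\gamma Ll)^2$ sum to at least $(\gamma L/\xi-1)^2>1$. Choose $l_0$ with $\sum_{l\le l_0}\omega_l>1$. If $f(x_0)>0$, the values $f_t:=\E f(x_t)$ are all positive. Conditioning on the first selection gives $f_t\ge\sum_{l\le l_0}\omega_lf_{t-l}$ for $t\ge l_0$. Hence $f_t\to\infty$.

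Now let $\gamma<C\xi/L$, and take $f=\frac\mu2x_1^2$ with $x_{0,1}=1$. Under any rule, $|x_{t,1}-1|\le\gamma\mu\sum_{l<t}|x_{l,1}|$, so $|x_{t,1}-1|\le(1+\gamma\mu)^t-1$. For $t\le1/(3\gamma\mu)$ this is below $1/2$, and then $f(x_t)\ge f(x_0)/4$. Therefore $T^\ast\ge\kappa/(3C\xi)$. \qed

\end{document}
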